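\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,adjustbox}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathbf{Reg}^d_T}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\db}{\boldsymbol{\delta}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{\bf Online Optimization with Predicted Derivatives:\\ Minimax Dynamic Regret at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For strongly convex and smooth losses, Chang and Shahrampour \cite{CS} show that predicted gradients and Hessians reduce dynamic regret to the quartic path-length of the minimizers ($C^*_{4,T}$), provided that the learner starts near the first minimizer and the minimizers move slowly. They ask whether predictions of higher order can do better. We characterize the dimension-free minimax regret for predictions of any order $p$, for all Lipschitz constants of the derivatives and all bounds on the movement of the minimizers. For smooth losses, an optimistic tensor method achieves $O(C^*_{2p,T})$ from any starting point and at any speed, with the optimal exponent and coefficient. For $p=2$ it also achieves $O(C^*_{4,T}+C^*_{7,T})$ with no dependence on the condition number, and the seventh power is necessary. For $p\ge3$, a Lipschitz $p$-th derivative alone gives no path-length bound: above a critical speed, the minimax regret grows as $T^{p+1}$. We finally extend the results to multiple predictions per round.
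\end{abstract}

\section{Introduction}
In each round $t\in[T]\triangleq\{1,\dots,T\}$ of unconstrained online optimization, a learner plays $x_t\in\R^n$ and pays $f_t(x_t)$, where $f_t$ is a convex function chosen by an adversary. In a changing environment, performance is measured by the \emph{dynamic regret}
\[
\Reg\triangleq\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x_t^*),
\]
where $x_t^*$ minimizes $f_t$. Bounds on it are commonly stated through the path-length of order $q$,
\[
C^*_{q,T}\triangleq\sum_{t=1}^T\norm{x_t^*-x_{t-1}^*}^q .
\]
We set $x_0^*\triangleq0$, so that the initial distance counts as the first move. When the moves are small, a larger $q$ gives a better bound.

For $\mu$-strongly convex and smooth losses, the optimal order without predictions is $q=2$ \cite{Zhang17}. Chang and Shahrampour \cite{CS} give the learner a prediction of the gradient and Hessian of the next loss at one point. With accurate predictions, their optimistic online Newton method (OON) reaches $q=4$. The guarantee is local: the initial distance and every move must be at most of order $\mu/L_2$, where $L_2$ is the Lipschitz constant of the Hessian. Their paper ends by asking whether predicted derivatives of higher order improve the bound further.

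Near the minimizers, the local convergence of tensor methods \cite{DN} suggests the answer $q=2p$. The difficulty is that the learner may not stay near them. It has one query before each loss is charged, the losses may change shape arbitrarily, and so a fast minimizer can pull away. We determine when this happens and what it costs. Write $L_k$ for the Lipschitz constant of the $k$-th derivative and $\kappa\triangleq L_1/\mu$. Our contributions are as follows.
\begin{itemize}
\item We propose an optimistic online tensor method (OOT), which uses one prediction and one true gradient per round. Its regret is bounded by the value of a scalar optimization problem. The same problem bounds the regret of every randomized learner from below, for every sequence of bounds on the moves (Sections \ref{sec:oot} and \ref{sec:lower}).
\item For smooth losses and exact predictions, OOT has regret $O(\kappa^{p-1}L_p^2\mu^{-1}C^*_{2p,T})$ with no locality assumption. Neither the exponent nor the coefficient can be improved. This answers the question of \cite{CS} (Corollary \ref{cor:smooth}).
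\item We determine when the condition number can be removed. For $p=2$ the optimal bound is $L_2^2\mu^{-1}C^*_{4,T}+L_2^5\mu^{-4}C^*_{7,T}$. For $p\ge3$, if only $L_p$ is finite, there is a speed above which no learner can follow the minimizers (Corollaries \ref{cor:newton} and \ref{cor:speed}).
\item With $K$ predictions per round, the optimal exponent for slow minimizers is $2p^K$. For fast minimizers, the effect is to divide each $L_k$ by $K^{(3k+1)/2}$, up to logarithms (Section \ref{sec:multi}).
\end{itemize}
All proofs are in the appendix.

\section{Related Literature}
\begin{table}[h]
\caption{Path-length bounds for strongly convex losses. Predictions are exact, and initial terms of earlier bounds are omitted. ``Local'' means that the starting point and the moves are restricted.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{||c c c c c||}
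\hline
Reference & Predicted Order & Constants Used & Scope & Regret Bound\\
\hline\hline
\cite{Mokhtari} & none & $L_1$, bounded gradients & global & $O(C^*_{1,T})$\\
\cite{Zhang17,CS} & none & $L_1$ & global & $O(C^*_{2,T})$\\
\cite{CS} & $2$ & $L_1,L_2$ & local & $O(\kappa L_2^2\mu^{-1}C^*_{4,T})$\\
\textbf{This work} & $p$ & $L_1,L_p$ & global & $O(\kappa^{p-1}L_p^2\mu^{-1}C^*_{2p,T})$, optimal\\
\textbf{This work} & $2$ & $L_2$ & global & $O(L_2^2\mu^{-1}C^*_{4,T}+L_2^5\mu^{-4}C^*_{7,T})$, optimal\\
\textbf{This work} & $p\ge3$ & $L_p$ & global & no path-length bound exists\\
\hline
\end{tabular}
\end{adjustbox}
\end{table}

Table \ref{tab} lists the closest results. Path-length bounds go back to Zinkevich \cite{Zink}. For strongly convex and smooth losses, Mokhtari et al.\ \cite{Mokhtari} obtain $O(C^*_{1,T})$, and Zhang et al.\ \cite{Zhang17} obtain $O(C^*_{2,T})$ with several gradients per round; see also \cite{ZZ}. One gradient suffices in the unconstrained case \cite{CS}. Lesage-Landry et al.\ \cite{LTS} analyze an online Newton method under locality assumptions similar to those of OON. The use of predictions in OON follows optimistic mirror descent \cite{RS}.

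{\bf Time-Varying Optimization:} Prediction-correction methods \cite{Simonetto,Bastianello} obtain small tracking errors from smoothness of the loss in time. We assume no relation between consecutive losses except a bound on the distance between their minimizers. Madden et al.\ \cite{Madden} prove upper and lower bounds on the tracking error of first-order methods. Kamijima et al.\ \cite{KMT} study accelerated first-order tracking without strong convexity, under bounded function variation. We know of no earlier matching bounds for tracking with higher-order information.

{\bf Higher-Order Methods for a Fixed Function:} Our tools come largely from this literature. OOT combines regularized Taylor steps \cite{Nes21} with the proximal extragradient correction of Solodov and Svaiter \cite{SS} and Monteiro and Svaiter \cite{MS}, in a strongly convex form; see also \cite{AMS}. Inequality \eqref{eq:hpe} below is the standard estimate for this correction. Jiang and Mokhtari \cite{JM} develop higher-order optimistic methods for fixed saddle-point problems. Optimal offline rates are given in \cite{KG,Carmon} and lower bounds in \cite{ASS,AH,Garg}. Jang and Ryu \cite{JR} show that higher derivatives do not accelerate fixed-point computation.

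Within one round, our hard instance is a smoothed maximum of randomly rotated linear functions, as in \cite{GN,AH,Garg}, with a norm term against distant queries as in \cite{DG}. Keeping a slowly shrinking sphere of possible minimizers resembles the argument of \cite{GIGM}. What is new is the matching account, from above and below, of how much distance the adversary can carry from one loss to the next.

\section{Main Results}
We first reduce the minimax regret to a scalar problem. We then solve this problem in terms of path-lengths.

\subsection{Preliminaries}
Fix an integer $p\ge1$, a number $\mu>0$, and $L_1,\dots,L_p\in(0,\infty]$ with $L_p<\infty$ and $L_1\ge4\mu$. Let $I\triangleq\{k:L_k<\infty\}$. Norms are Euclidean norms and the induced operator norms, and logarithms are to base two. The positive constants $c$ and $C$ depend only on $p$ and may change between occurrences. The same holds for constants in $O(\cdot)$ and $\Theta(\cdot)$ from now on.

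\begin{definition}
The class $\Fc$ consists of the $\mu$-strongly convex, $p$ times continuously differentiable functions $f:\R^n\to\R$ such that $\norm{D^kf(x)-D^kf(y)}\le L_k\norm{x-y}$ for all $x,y$ and all $k\in I$.
\end{definition}

In round $t$, the learner queries $K$ points, one after another. At each it receives predictions of the value and the first $p$ derivatives of $f_t$. It then plays $x_t$ and observes $\nabla f_t(x_t)$. Until Section \ref{sec:multi} we take $K=1$, as in OON.

\begin{definition}
A sequence $f_1,\dots,f_T\in\Fc$ obeys the budget $\db=(\delta_1,\dots,\delta_T)$ if $\norm{x_t^*-x^*_{t-1}}\le\delta_t$ for all $t$. The minimax regret with exact predictions is
\[
\Rc_K(\db)\triangleq\sup_{n}\ \inf_{\text{learner}}\ \sup_{f_1,\dots,f_T\text{ obeying }\db}\ \mathbb{E}\,\Reg ,
\]
where the learner may be randomized and may know $\db$.
\end{definition}

The parameters enter our bounds through two functions of $r\ge0$:
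\begin{equation}\label{eq:ell}
\Lambda(r)\triangleq\min_{k\in I}\frac{L_kr^{k-1}}{K^{(3k+1)/2}},
\qquad
\ell(r)\triangleq\Lambda(r)r^2\min\Big\{1,\frac{\Lambda(r)}{\mu}\Big\}.
\end{equation}
Both $\Lambda(r)$ and $\ell(r)/r^2$ are continuous and nondecreasing. For $a\ge1$ we have $\Lambda(ar)\le a^{p-1}\Lambda(r)$ and $\ell(ar)\le a^{2p}\ell(r)$.

\begin{definition}
For $\gamma>0$, a $\gamma$-schedule for $\db$ is a sequence of pairs $(r_t,s_t)_{t\in[T]}$ of nonnegative numbers such that, with $s_0\triangleq0$,
\begin{equation}\label{eq:sched}
r_t^2+s_t^2\le(s_{t-1}+\delta_t)^2
\qquad\text{and}\qquad
\mu s_t^2\le\gamma\,\ell(r_t).
\end{equation}
We denote by $W_\gamma(\db)$ the largest value of $\sum_{t}\ell(r_t)$ over all $\gamma$-schedules.
\end{definition}

A schedule describes a strategy of the adversary. In round $t$, the minimizer is at distance $s_{t-1}+\delta_t$ from the learner's best guess. The adversary splits this displacement into two orthogonal parts. It reveals a part of length $r_t$, which costs the learner $\ell(r_t)$, and keeps a part of length $s_t$ hidden. Strong convexity limits how much can stay hidden, and this is the second constraint.

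\subsection{Dynamic Regret Bound for the Optimistic Online Tensor Method (OOT)}\label{sec:oot}
OOT is given in Algorithm \ref{alg}. It queries an auxiliary point $z_t$, computes one regularized Taylor step for each order, and plays the least regularized one. The true gradient is then used to update $z_t$. The function in step 4 is coercive, so a stationary point exists whatever the predictions are. The method needs no knowledge of $T$, of the moves, or of the prediction errors.

\begin{algorithm}[h]
\caption{Optimistic Online Tensor Method (OOT)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Require:} $\mu$ and $\{L_k\}_{k\in I}$. Set $z_1=0$.
\FOR{$t=1,2,\dots,T$}
\STATE Query $z_t$, and let $\hat f_{t,k}$ be the predicted Taylor polynomial of degree $k$ at $z_t$
\STATE For each $k\in I$, find a stationary point $x^{(k)}_t$ of $\hat f_{t,k}(x)+\frac{2L_k}{k+1}\norm{x-z_t}^{k+1}$
\STATE Set $\lambda^{(k)}_t=2L_k\norm{x^{(k)}_t-z_t}^{k-1}$, and let $(x_t,\lambda_t)$ be a pair $(x^{(k)}_t,\lambda^{(k)}_t)$ with the smallest $\lambda^{(k)}_t$
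\STATE Play $x_t$ and observe $\nabla f_t(x_t)$
\STATE $z_{t+1}=\big(\lambda_tz_t+\mu x_t-\nabla f_t(x_t)\big)/(\lambda_t+\mu)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $f_{t,k}$ be the true Taylor polynomial of degree $k$ of $f_t$ at $z_t$. We measure the prediction error only at the computed steps:
\[
e_t\triangleq\max_{k\in I}\norm{\nabla\hat f_{t,k}(x_t^{(k)})-\nabla f_{t,k}(x_t^{(k)})},\qquad e_0\triangleq0,\qquad E_T\triangleq\sum_{t=1}^Te_t^2 .
\]

\begin{theorem}\label{thm:upper}
Suppose that $f_1,\dots,f_T\in\Fc$ obey $\db$, and let $\delta_t'\triangleq\delta_t+10e_{t-1}/\mu$. Then OOT satisfies
\[
\Reg\le C\,W_C(\db')+25E_T/\mu .
\]
\end{theorem}

\subsection{A Matching Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
For every $T$ and every budget $\db$,
\[
c\,W_c(\db)\le\Rc_1(\db)\le C\,W_C(\db).
\]
The lower bound holds even if the learner sees all existing derivatives of $f_t$, both at the query and at the played point.
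\end{theorem}

The two sides differ only in constants that depend on $p$. One of these constants sits inside the constraint \eqref{eq:sched}, so critical speeds are also located up to a constant factor.

\subsection{Optimal Path-Length Bounds}
For a speed $\delta>0$, define the \emph{lag} $H(\delta)$ and the \emph{cost per round} $\phi(\delta)$ by
\begin{equation}\label{eq:phi}
H(\delta)\triangleq\sup\Big(\{\delta\}\cup\big\{R\ge\delta:\ \mu R\le\delta\,\Lambda(\sqrt{R\delta})\big\}\Big),
\qquad
\phi(\delta)\triangleq\delta\,\frac{\ell(H(\delta))}{H(\delta)} .
\end{equation}
We set $\phi(0)=0$, and $\phi(\delta)=\infty$ if $H(\delta)=\infty$. Both functions are nondecreasing.

\begin{theorem}\label{thm:phi}
For any $f_1,\dots,f_T\in\Fc$, OOT satisfies
\[
\Reg\le C\sum_{t=1}^T\Big[\phi\big(C\norm{x_t^*-x_{t-1}^*}\big)+\phi(Ce_t/\mu)+e_t^2/\mu\Big].
\]
If the predictions are exact and all moves are at most $\delta$, then also $\norm{z_t-x_t^*}\le2H(C\delta)$ for all $t$.

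Conversely, let $\tilde\phi:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that for all $n$ and $T$, some learner with exact predictions guarantees $\mathbb{E}\,\Reg\le\sum_t\tilde\phi(\norm{x_t^*-x_{t-1}^*})$ on $\Fc$. Then $\tilde\phi(\delta)\ge c\,\phi(c\delta)$ for every $\delta$.
\end{theorem}

In the next two corollaries, optimality is meant in the sense of this converse.

\begin{corollary}\label{cor:smooth}
If $L_1<\infty$, then for any $f_1,\dots,f_T\in\Fc$, OOT satisfies
\[
\Reg=O\Big(\kappa^{p-1}\frac{L_p^2}{\mu}\,C^*_{2p,T}+\frac{\kappa^2}{\mu}E_T\Big).
\]
The exponent $2p$ cannot be increased. If $I=\{1,p\}$, the coefficient of $C^*_{2p,T}$ is optimal up to a constant.

If $p\ge2$, the predictions are exact, and $L_p\norm{x_t^*-x_{t-1}^*}^{p-1}\le c\mu$ for all $t$, then $\Reg=O(L_p^2\mu^{-1}C^*_{2p,T})$, even when $L_1=\infty$.
\end{corollary}

For $p=2$, the first bound has the same path-length term as OON, without the locality assumptions. For sufficiently slow moves, the second bound improves on it by a factor of $\kappa$. The next result gives the cost at every speed.

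\begin{corollary}\label{cor:newton}
Let $p=2$ and $v\triangleq L_2\delta/\mu$. Then
\[
\phi(\delta)=\frac{\mu^3}{L_2^2}\times
\begin{cases}
v^4,& v\le1,\\
v^7,& 1\le v\le\kappa^{1/3},\\
\kappa v^4,&\kappa^{1/3}\le v\le\kappa^{1/2},\\
\kappa^2v^2,& v\ge\kappa^{1/2}.
\end{cases}
\]
In particular, with exact predictions OOT satisfies
\[
\Reg=O\Big(\frac{L_2^2}{\mu}C^*_{4,T}+\frac{L_2^5}{\mu^4}C^*_{7,T}\Big)
\]
for every value of $L_1$. When $L_1=\infty$, both terms are necessary.
\end{corollary}

\begin{corollary}\label{cor:speed}
Let $p\ge3$, $I=\{p\}$, and $\delta_t=\delta$ for all $t$. Then
\[
\Rc_1(\db)=
\begin{cases}
\Theta\big(T L_p^2\delta^{2p}/\mu\big),& L_p\delta^{p-1}\le c\mu,\\
\Theta\big(L_p(T\delta)^{p+1}\big),& L_p\delta^{p-1}\ge C\mu .
\end{cases}
\]
\end{corollary}

Here is an informal explanation. Take $I=\{p\}$ and $\mu=L_p=1$. To keep a distance $R\gg1$ hidden, the adversary must reveal a length $r$ with $r^{p+1}\approx R^2$. The revealed part is orthogonal to the hidden part, so the distance falls only by about $r^2/R=R^{(3-p)/(p+1)}$. For $p=2$, a minimizer with speed $\delta$ therefore builds a lag of $\delta^3$ in $\delta^2$ rounds. Revealing all of it at once costs the learner $\delta^9$, which is $\delta^7$ per round. For $p\ge3$, the learner's progress does not grow with the lag, and a fast minimizer escapes.

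\section{Dynamic Regret Bound with Multiple Predictions}\label{sec:multi}
We now allow $K$ queries per round. The functions $\Lambda,\ell,W_\gamma$ and $\phi$ depend on $K$ through \eqref{eq:ell}. For the general upper bound, we replace steps 3--5 of OOT by an accelerated search for a small $\lambda_t$ (Lemma \ref{lem:boost}).

\begin{theorem}\label{thm:multi}
Let $\gamma_K\triangleq C(\log2K)^C$.
\begin{enumerate}
\item For every budget, $\Rc_K(\db)\le\gamma_KW_{\gamma_K}(\db)$.
\item If $\Lambda(\delta_t)\ge\gamma_K\mu$ for all $t$, then $\Rc_K(\db)\ge\gamma_K^{-1}W_{1/\gamma_K}(\db)$.
\item Let $p\ge2$, $I=\{p\}$ and $\nu\triangleq2(p^K-1)/(p-1)$. If $L_p\delta_t^{p-1}\le c\mu$ for all $t$, then
\[
c\mu\Big(\frac{cL_p}{\mu}\Big)^{\nu}\sum_{t=1}^T\delta_t^{2p^K}\le\Rc_K(\db)\le C\mu\Big(\frac{CL_p}{\mu}\Big)^{\nu}\sum_{t=1}^T\delta_t^{2p^K}.
\]
\end{enumerate}
\end{theorem}

Additional queries thus raise the exponent for slow minimizers, but change only the coefficient for fast ones. Up to logarithms of $K$, the seventh-order term of Corollary \ref{cor:newton} is divided by $K^{35/2}$, and the critical speed of Corollary \ref{cor:speed} becomes $(K^{(3p+1)/2}\mu/L_p)^{1/(p-1)}$. No fixed number of queries removes this critical speed.

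\section{Discussion of the Setup}
OON observes the true gradient and Hessian at its query point after playing, and it measures prediction errors by the distance between the predicted and the true step. Our bounds can be put in the same form. Suppose that $L_1<\infty$, and that after playing the learner receives the true derivatives at $z_t$ and one more gradient. It can then update $z_t$ as if the predictions had been exact. Let $\hat x_t$ be the action of this exact run. Smoothness gives
\[
f_t(x_t)-f_t(x_t^*)\le2\big(f_t(\hat x_t)-f_t(x_t^*)\big)+L_1\norm{x_t-\hat x_t}^2 .
\]
Hence every bound for OOT with exact predictions holds, up to a factor of two, with the extra term $L_1\sum_t\norm{x_t-\hat x_t}^2$. This is the analogue of the term $LD_T'$ in \cite{CS}.

Our results have three limitations. The minimax value is a supremum over dimensions, and the lower bound for fast minimizers uses a dimension that grows with $T$. We do not claim that the dependence on prediction errors is optimal. For $K>1$ we give no matching lower bound at speeds between those of parts 2 and 3 of Theorem \ref{thm:multi}.

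\section{Concluding Remarks}
We characterized the minimax dynamic regret of strongly convex losses with predicted derivatives of any order. The answer to the question of \cite{CS} is that order $p$ gives exactly the path-length of order $2p$, and does so globally for smooth losses. The characterization also separates two roles of smoothness. The highest derivative determines the accuracy once the learner is close to the minimizer. Catching up with a fast minimizer is governed by the lowest orders, and a Lipschitz derivative of order three or more does not suffice on its own. It would be interesting to determine how the lag and the critical speed change in a fixed dimension and under constraints.

\section{Appendix}
For a strongly convex differentiable $f$, a point $z$ and $\lambda\ge0$, let $\pi(\lambda)$ be the minimizer of $f+\frac\lambda2\norm{\cdot-z}^2$, and let $\rho(\lambda)\triangleq\norm{\pi(\lambda)-z}$. We use the following standard facts:
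\begin{equation}\label{eq:prox}
\begin{gathered}
\rho(\lambda)\text{ is nonincreasing},\qquad\lambda\rho(\lambda)\text{ is nondecreasing},\\
\lambda\norm{x-\pi(\lambda)}\le\norm{\nabla f(x)+\lambda(x-z)}\quad\text{for all }x.
\end{gathered}
\end{equation}
The last is strong convexity. For the first two, monotonicity of $\nabla f$ and the Cauchy--Schwarz inequality give $(\lambda\rho(\lambda)-\lambda'\rho(\lambda'))(\rho(\lambda)-\rho(\lambda'))\le0$.

Theorem \ref{thm:upper} rests on the following analysis of one round.

\begin{lemma}\label{lem:step}
Let $f\in\Fc$ have minimizer $x^*$, and let $z\in\R^n$, $e\ge0$ and $\alpha\ge1$. Suppose that for each $k\in I$ we have a point $x^{(k)}$ and a number $\lambda_k\ge0$ such that, with $d_k\triangleq\norm{x^{(k)}-z}$,
\begin{equation}\label{eq:cand}
\norm{\nabla f(x^{(k)})+\lambda_k(x^{(k)}-z)}\le\tfrac12\lambda_kd_k+e,
\qquad
\lambda_k\le\alpha\frac{L_kd_k^{k-1}}{K^{(3k+1)/2}} .
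\end{equation}
Let $(x,\lambda)$ be a pair with the smallest $\lambda_k$, and define
\[
z^+\triangleq\frac{\lambda z+\mu x-\nabla f(x)}{\lambda+\mu},\quad R\triangleq\norm{z-x^*},\quad s\triangleq\norm{z^+-x^*},\quad\Delta\triangleq f(x)-f(x^*).
\]
Then at least one of the following holds:
\begin{enumerate}
\item[(a)] $\Delta\le25e^2/\mu$ and $s\le10e/\mu$;
\item[(b)] $s\le R$ and $\Delta+\frac\mu2s^2\le C\alpha^2\ell(r)$, where $r\triangleq\sqrt{R^2-s^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $d=\norm{x-z}$, $g=\nabla f(x)$ and $\xi=g+\lambda(x-z)$, so that $z^+=x-\xi/(\lambda+\mu)$. By strong convexity,
\begin{equation}\label{eq:basic}
\Delta\le\frac{\norm g^2}{2\mu},\qquad s\le\frac{\norm\xi+\norm g}{\mu}.
\end{equation}
If $\lambda d\le4e$, then $\norm\xi\le3e$ and $\norm g\le7e$, and (a) follows.

Now let $\lambda d>4e$. Then $\lambda>0$, $\norm\xi\le\frac34\lambda d$ and $\norm g\le\frac74\lambda d$. The quadratic
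\[
G(u)=\ip{g}{u-x}+\tfrac\mu2\norm{u-x}^2+\tfrac\lambda2\norm{u-z}^2
\]
is minimized at $z^+$, with value $\frac\lambda2d^2-\frac{\norm\xi^2}{2(\lambda+\mu)}\ge\frac7{32}\lambda d^2$. We have $G(x^*)=G(z^+)+\frac{\lambda+\mu}2s^2$, while strong convexity of $f$ gives $G(x^*)\le-\Delta+\frac\lambda2R^2$. Therefore
\begin{equation}\label{eq:hpe}
\Delta+\tfrac\mu2s^2+\tfrac7{32}\lambda d^2\le\tfrac\lambda2(R^2-s^2).
\end{equation}
In particular, $s\le R$ and $d\le2r$. Combining \eqref{eq:hpe} with \eqref{eq:basic},
\begin{equation}\label{eq:two}
\Delta+\tfrac\mu2s^2\le\min\big\{\tfrac12\lambda r^2,\ 20\lambda^2r^2/\mu\big\}.
\end{equation}

It remains to bound $\lambda$. For every $k\in I$ we have $e/\lambda_k\le e/\lambda<d/4$. So \eqref{eq:prox} and \eqref{eq:cand} give $\norm{x^{(k)}-\pi(\lambda_k)}\le d_k/2+d/4$. Applying this both to $k$ and to the selected pair,
\[
\tfrac12d_k-\tfrac14d\le\rho(\lambda_k)\le\rho(\lambda)\le\tfrac74d .
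\]
Thus $d_k\le4d\le8r$ for every $k\in I$. The second part of \eqref{eq:cand} now yields $\lambda\le\alpha8^{p-1}\Lambda(r)$. Substituting into \eqref{eq:two} proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Stationarity in step 4 means that $\nabla\hat f_{t,k}(x_t^{(k)})+\lambda_t^{(k)}(x_t^{(k)}-z_t)=0$. Taylor's theorem gives $\norm{\nabla f_t(x)-\nabla f_{t,k}(x)}\le L_k\norm{x-z_t}^k$. Hence \eqref{eq:cand} holds with $K=1$, $\alpha=2$ and $e=e_t$.

In rounds where (b) holds, let $(r_t,s_t)$ be the pair $(r,s)$ of Lemma \ref{lem:step}. In the other rounds, set $(r_t,s_t)=(0,0)$. In both cases $\norm{z_{t+1}-x_t^*}\le s_t+10e_t/\mu$. Since $z_1=x_0^*$, it follows that $\norm{z_t-x_t^*}\le s_{t-1}+\delta_t'$ for all $t$. Thus $(r_t,s_t)$ is a $C$-schedule for $\db'$. The regret of round $t$ is at most $C\ell(r_t)+25e_t^2/\mu$, and summing over $t$ proves the theorem.
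\end{proof}

To prove Theorem \ref{thm:lower}, we need one construction for slow minimizers and one for fast minimizers. Let $\Lambda_1$ denote $\Lambda$ with $K=1$.

\begin{lemma}\label{lem:slow}
There is a constant $c_0\in(0,1/8]$ depending only on $p$ such that the following holds. Define $a_{t,1}\triangleq\delta_t/2$ and $a_{t,i+1}\triangleq c_0a_{t,i}\min\{1,\Lambda_1(a_{t,i})/\mu\}$. Then
\[
\Rc_K(\db)\ge2^{-K-1}\mu\sum_{t=1}^Ta_{t,K+1}^2 .
\]
\end{lemma}
\begin{proof}
We work in dimension one. If $\delta_t=0$, take $f_t(x)=\mu(x-x^*_{t-1})^2$. Otherwise write $a_i=a_{t,i}$ and draw fresh independent uniform signs $\theta_1,\dots,\theta_{K+1}$. Set $w_0=x_{t-1}^*$ and $w_i=w_{i-1}+\theta_ia_i$. Fix a $C^\infty$ function $b$ supported in $[-\frac12,\frac12]$ with $b(y)=y$ on $[-\frac14,\frac14]$, and let
\[
f_t(x)=\mu(x-w_1)^2-2\mu\sum_{i=1}^K\theta_{i+1}a_{i+1}a_i\,b\Big(\frac{x-w_i}{a_i}\Big).
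\]
Since $\frac32a_{i+1}<\frac14a_i$, term $i+1$ of the sum is supported inside the interval on which term $i$ is linear. At any point, therefore, at most one term contributes to the derivatives of order two or more. The contribution of term $i$ to $f_t^{(k+1)}$ is at most
\[
2c_0\min\{\mu,\Lambda_1(a_i)\}\,a_i^{1-k}\sup|b^{(k+1)}|
\]
in absolute value. For small $c_0$, this is at most $\mu$ when $k=1$ and at most $L_k$ when $2\le k\le p$. Thus $\mu\le f_t''\le3\mu$ and $f_t\in\Fc$. All terms are linear at $w_{K+1}$, and a direct computation gives $f_t'(w_{K+1})=0$. So $x_t^*=w_{K+1}$, and $|x_t^*-x_{t-1}^*|\le2a_1=\delta_t$.

Condition on the earlier rounds and on the learner's randomness. Say that query $i$, made at $x$, \emph{misses} if $\theta_i(x-w_{i-1})\le0$. In that case terms $i,\dots,K$ vanish near $x$, so the answer depends only on $\theta_1,\dots,\theta_i$. If the first $i-1$ queries miss, then query $i$ is determined by $\theta_1,\dots,\theta_{i-1}$, and it misses with conditional probability at least $1/2$. With probability at least $2^{-K}$, all queries miss. On this event the action does not depend on $\theta_{K+1}$, and the expected regret of the round is at least $\frac\mu2a_{K+1}^2$.
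\end{proof}

The second construction uses a smooth maximum that ignores small arguments exactly.

\begin{lemma}\label{lem:smax}
Let $m\ge p+2$ be an integer. For $y\in\R^J$ with $1\le J\le2^m$, let $S(y)$ be the unique $\tau$ with $\sum_i(1+y_i-\tau)_+^m=1$. Then:
\begin{enumerate}
\item $S$ is convex and nondecreasing in each coordinate, and $S(y)\ge\max_iy_i$, with equality if $J=1$.
\item Deleting coordinates that are smaller than $\max_iy_i-1$ does not change $S(y)$.
\item $S$ is of class $C^{p+1}$, and $|D^jS(y)[h_1,\dots,h_j]|\le Cm^{j-1}\prod_{l}\norm{h_l}_\infty$ for $1\le j\le p+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum is continuous in $\tau$ and strictly decreasing while positive, so $S$ is well defined and monotone. Its epigraph is the convex set $\{(y,\tau):\sum_i(1+y_i-\tau)_+^m\le1\}$. Each summand is at most one at $\tau=S(y)$, so $S(y)\ge\max_iy_i$. Parts 1 and 2 follow.

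Regularity follows from the implicit function theorem. For $\norm h_\infty\le1$, put $\sigma(\theta)=mS(y+\theta h/m)$ and $\chi(a)=(1+a/m)_+^m$. Then
\begin{equation}\label{eq:impl}
\sum_i\chi\big(my_i+\theta h_i-\sigma(\theta)\big)=1 .
\end{equation}
Let $b_i=(1+y_i-S(y))_+\in[0,1]$, so that $\sum_ib_i^m=1$. At $\theta=0$ we have $\sum_i\chi'=\sum_ib_i^{m-1}\ge1$. For $j\le p+1$, H\"older's inequality gives $\sum_i|\chi^{(j)}|\le\sum_ib_i^{m-j}\le J^{j/m}\le2^j$.

Differentiating \eqref{eq:impl} $j$ times expresses $\sigma^{(j)}(0)\sum_i\chi'$ through these derivatives of $\chi$, the numbers $h_i$, and $\sigma'(0),\dots,\sigma^{(j-1)}(0)$. By induction, $|\sigma^{(j)}(0)|\le C$. Since $\sigma^{(j)}(0)=m^{1-j}D^jS(y)[h,\dots,h]$, part 3 follows by polarization.
\end{proof}

Let $N\triangleq K+1$, $m\triangleq p+2+\lceil\log(N+2)\rceil$ and $\varepsilon\triangleq c_1m^{-p}$, where $c_1\in(0,1)$ is a sufficiently small constant depending only on $p$. Call a sequence $(r_t,s_t)$ a \emph{strong schedule} if it satisfies the first constraint of \eqref{eq:sched} and
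\begin{equation}\label{eq:strong}
\mu(r_t^2+s_t^2)\le\varepsilon\Lambda(r_t)r_t^2\qquad\text{for all }t.
\end{equation}
Let $\Gamma(\db)$ be the largest value of $\sum_t\Lambda(r_t)r_t^2$ over strong schedules.

\begin{lemma}\label{lem:fast}
$\Rc_K(\db)\ge\frac\varepsilon2\Gamma(\db)$.
\end{lemma}
\begin{proof}
Fix a strong schedule. Call round $t$ \emph{active} if $r_t>0$; in the other rounds $s_t=0$. Now increase every $r_t$ until $R_t\triangleq\sqrt{r_t^2+s_t^2}$ equals $s_{t-1}+\delta_t$, keeping the set of active rounds fixed. In active rounds this preserves \eqref{eq:strong} and does not decrease $\Lambda(r_t)r_t^2$.

\emph{The minimizers.} Draw a uniformly random orthonormal list of $J=TN+1$ vectors in $\R^n$,
\[
v_{1,1},\dots,v_{1,N},\ \dots,\ v_{T,1},\dots,v_{T,N},\ u_T .
\]
Let $\bar v_t=N^{-1/2}\sum_iv_{t,i}$. Going backwards in $t$, define $u_{t-1}=(r_t\bar v_t+s_tu_t)/R_t$, or $u_{t-1}=\bar v_t$ if $R_t=0$. Then $u_t$ is a unit vector in the span of the vectors listed after $v_{t,N}$. Put
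\[
o_t=\sum_{\tau<t}r_\tau\bar v_\tau,\qquad x_t^*=o_t+R_tu_{t-1}=o_{t+1}+s_tu_t .
\]
Then $x_t^*-x_{t-1}^*=(R_t-s_{t-1})u_{t-1}=\delta_tu_{t-1}$, so the budget is obeyed.

\emph{The losses.} In an inactive round, let $f_t(x)=\frac\mu2\norm{x-x_t^*}^2$. Since $s_t=0$, this function does not involve any vector listed after $v_{t,N}$.

In an active round, drop the index $t$ from $r_t,s_t,R_t$, and write
\[
y=x-o_t,\qquad y^*=x_t^*-o_t,\qquad E=\varepsilon\Lambda(r)r^2,\qquad a_j(y)=-\frac{\sqrt N}{r}\ip{v_{t,j}}{y}.
\]
By \eqref{eq:strong}, $E\ge\mu R^2$. Define the convex functions
\begin{align*}
P_j(y)&=2(2N-j)+8Na_j(y),\qquad j=1,\dots,N,\\
P_0(y)&=-\frac{N\mu}{E}\ip{y^*}{y}=\frac{\mu r^2}{E}\sum_{j=1}^Na_j(y)-\frac{N\mu s}{E}\ip{u_t}{y},\\
P_\infty(y)&=\sqrt{1+\norm y^2/R^2}-4N,
\end{align*}
and let
\[
f_t(x)=\frac\mu2\norm y^2+\frac EN\,S\big(P_0(y),P_1(y),\dots,P_N(y),P_\infty(y)\big).
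\]

This function is $\mu$-strongly convex by Lemma \ref{lem:smax}. Put $\beta=8N^{3/2}/r$. The affine pieces have gradients of norm at most $\beta$; for $P_0$ we use $N\mu R/E\le N/R$. Restricting $P_\infty$ to lines shows that $\norm{D^jP_\infty}\le CR^{-j}\le C\beta^j$ for $1\le j\le p+1$. By the chain rule and Lemma \ref{lem:smax}, for $k\in I$ the derivative of order $k+1$ of the second term of $f_t$ has norm at most
\[
Cm^p\frac EN\beta^{k+1}\le Cm^p\varepsilon\,\frac{\Lambda(r)K^{(3k+1)/2}}{r^{k-1}}\le\frac{L_k}2,
\]
provided that $c_1$ is small. Since $\mu\le L_1/4$, we get $f_t\in\Fc$.

At $y^*$ we have $a_j=-1$, so $P_j\le-4N$ for $1\le j\le N$. Also $P_\infty=\sqrt2-4N$ and $P_0\ge-N$ there. By Lemma \ref{lem:smax}, $f_t$ equals $\frac\mu2\norm y^2-\mu\ip{y^*}{y}$ near $y^*$. Hence $x_t^*$ is the minimizer of $f_t$, and $f_t(x_t^*)\le0$.

\emph{What a query reveals.} Count the played point as query $N$ of its round. Call query $i$ of an active round \emph{typical} if $|\ip vy|\le\eta\norm y$ for $v=v_{t,i}$ and for every later vector $v$ of the list. This implies $|\ip{u_t}y|\le\sqrt J\eta\norm y$. Write
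\[
\zeta=\frac{\norm y}{100NR},\qquad a=\max\{0,a_1(y),\dots,a_{i-1}(y)\}.
\]
We can choose $\eta>0$, independently of $n$, so small that every typical query of every active round satisfies
\[
|P_j(y)-2(2N-j)|\le\zeta\quad(i\le j\le N),\qquad P_0(y)\le Na+\zeta .
\]
For such a query, let $M=\max\{P_1,\dots,P_i,P_\infty\}$.
\begin{itemize}
\item If $\zeta\le\frac14$, then $P_i\ge2N-\frac14$, and $P_j\le P_i-\frac32$ for $i<j\le N$.
\item If $\zeta>\frac14$, then $P_\infty\ge100N\zeta-4N\ge84N\zeta$, and $P_j\le4N+\zeta\le17N\zeta$ for $i<j\le N$.
\end{itemize}
In both cases $M\ge N\ge2$, $\zeta\le M/8$, and $P_j<M-1$ for $i<j\le N$. The definition of $P_1,\dots,P_{i-1}$ gives $8Na\le M$, so also $P_0\le M/4<M-1$.

By Lemma \ref{lem:smax}, near a typical query $f_t$ coincides with its \emph{truncation}, in which only $P_1,\dots,P_i,P_\infty$ are kept. The truncation involves no vector listed after $v_{t,i}$. Moreover, $f_t(x)\ge EM/N\ge E$ at the query.

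\emph{All queries are typical.} Fix the learner's randomness, and simulate it by answering each query of an active round with the corresponding truncation. In the simulation, query $i$ of round $t$ depends only on the vectors listed before $v_{t,i}$. Given these, each remaining vector $v$ is uniform on the unit sphere of a subspace of dimension at least $n-J$. Hence $\mathbb E\ip vy^2\le\norm y^2/(n-J)$.

By Markov's inequality and a union bound, all simulated queries of active rounds are typical with probability at least $1-J^2/(\eta^2(n-J))$. This is at least $1/2$ for large $n$. On this event, induction over the queries shows that the real run equals the simulation. Each active round then has regret at least $\varepsilon\Lambda(r_t)r_t^2$. The losses were drawn independently of the learner, so some fixed sequence attains the claimed expected regret.
\end{proof}

The next lemma shows that the two constructions together account for every schedule. Let $\bar\ell(r)\triangleq\min\{\ell(r),\mu r^2\}=r^2\min\{\mu,\Lambda(r)\}^2/\mu$.

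\begin{lemma}\label{lem:split}
Let $B\triangleq2^p/\varepsilon$ and $\gamma\triangleq1/(16B)$. Then
\[
\tfrac34W_\gamma(\db)\le2^{p+1}\Gamma(\db)+4^pB\sum_{t=1}^T\bar\ell(\delta_t).
\]
\end{lemma}
\begin{proof}
Take a $\gamma$-schedule. Call round $t$ \emph{far} if $\Lambda(r_t)\ge B\mu$, and \emph{near} otherwise. In a near round $\ell(r_t)\le B\mu r_t^2$, which implies $s_t\le r_t/4$ and $\ell(r_t)\le B\bar\ell(r_t)$.

We claim that taking $(r_t/2,s_t/2)$ in far rounds and $(0,0)$ in near rounds gives a strong schedule. In a far round,
\[
\mu(r_t^2+s_t^2)\le(B^{-1}+\gamma)\Lambda(r_t)r_t^2\le\varepsilon\Lambda(r_t/2)r_t^2,
\]
which gives \eqref{eq:strong} after division by four. The first constraint of \eqref{eq:sched} needs checking only when a far round $t$ follows a near round. In that case $r_t>r_{t-1}\ge4s_{t-1}$, because $\Lambda$ is nondecreasing. So $R_t=\sqrt{r_t^2+s_t^2}$ satisfies $R_t\le R_t/4+\delta_t$, and $R_t/2\le\delta_t$. This proves the claim. The far rounds therefore contribute at most $2^{p+1}\Gamma(\db)$ to $\sum_t\ell(r_t)$.

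Now let $t$ be near. If $r_t\le2\delta_t$, then $\ell(r_t)\le4^pB\bar\ell(\delta_t)$. Otherwise $r_t<2s_{t-1}$, so $t\ge2$ and
\[
\ell(r_t)\le4B\mu s_{t-1}^2\le\tfrac14\ell(r_{t-1}).
\]
Summing over all rounds and rearranging proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
The upper bound is Theorem \ref{thm:upper} with $e_t=0$. For $K=1$, the numbers $\varepsilon$, $B$ and $\gamma$ depend only on $p$. In Lemma \ref{lem:slow} we have $\mu a_{t,2}^2=c_0^2\bar\ell(\delta_t/2)\ge c\bar\ell(\delta_t)$. By Lemmas \ref{lem:slow} and \ref{lem:fast}, both terms on the right side of Lemma \ref{lem:split} are at most $C\Rc_1(\db)$. Both constructions use only that an answer is determined by the loss on an arbitrarily small neighborhood of the query. This gives the last statement.
\end{proof}

We next evaluate the scalar problem. Write $\psi(r)\triangleq\ell(r)/r$, with $\psi(0)=0$, so that $\phi(\delta)=\delta\psi(H(\delta))$.

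\begin{lemma}\label{lem:eval}
\begin{enumerate}
\item For $\gamma\ge1$, we have $W_\gamma(\db)\le\sum_t\phi(4^{p+2}\gamma\delta_t)$ and $W_\gamma(\db)\le C\ell(\sum_t\delta_t)$. If $\delta_t=\delta>0$ for all $t$, every $\gamma$-schedule satisfies $s_{t-1}+\delta\le2H(4^{p+2}\gamma\delta)$.
\item Let $\gamma\le1$ and $\delta>0$, and let $R$ belong to the set whose supremum defines $H(\gamma\delta/2)$. Then $W_\gamma(\max\{R,\delta\},\delta,\dots,\delta)\ge cT\delta\psi(R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part 1.} By increasing $r_t$, we may assume that $R_t\triangleq s_{t-1}+\delta_t$ equals $\sqrt{r_t^2+s_t^2}$. Put $q_t=R_t-s_t$, so that $r_t^2\le2R_tq_t$. Since $\ell(r)/r^2$ is nondecreasing, $\ell(r_t)\le2q_t\psi(R_t)$.

Let $\Psi(R)=\int_0^R\psi$. The upper half of the interval $[s_t,R_t]$ lies above $R_t/2$, so
\[
\Psi(R_t)-\Psi(s_t)\ge\tfrac12q_t\psi(R_t/2)\ge4^{-p}q_t\psi(R_t).
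\]
Also $\Psi(R_t)-\Psi(s_{t-1})\le\delta_t\psi(R_t)$. Summing over $t$ gives
\begin{equation}\label{eq:pot}
\sum_tq_t\psi(R_t)\le4^p\sum_t\delta_t\psi(R_t).
\end{equation}
Since $R_t\le\sum_\tau\delta_\tau$, the second bound follows.

Let $A=2\cdot4^p$. Rounds with $q_t\ge A\delta_t$ contribute to the right side of \eqref{eq:pot} at most half of its left side. Hence
\[
\sum_t\ell(r_t)\le2A\sum_{t:\,q_t<A\delta_t}\delta_t\psi(R_t).
\]
For the first bound, it suffices to show that $q_t<A\delta_t$ implies $R_t\le H(\delta')$, where $\delta'=8A\gamma\delta_t$. This is clear if $R_t\le\delta'$. Otherwise $s_t\ge R_t/2$ and $r_t^2\le R_t\delta'/(4\gamma)$. Then \eqref{eq:sched} gives
\[
\tfrac14\mu R_t^2\le\gamma\Lambda(r_t)r_t^2\le\tfrac14R_t\delta'\Lambda(\sqrt{R_t\delta'}),
\]
so $R_t\le H(\delta')$ by \eqref{eq:phi}.

For a constant budget, this implication shows that $R_{t+1}\le R_t$ whenever $R_t>H(\delta')$. Since $R_1=\delta$ and always $R_{t+1}\le R_t+\delta$, we obtain $R_t\le H(\delta')+\delta\le2H(\delta')$.

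\emph{Part 2.} If $R\le\delta$, the schedule $(r_t,s_t)=(\delta,0)$ suffices. Let $R>\delta$, and put $\delta'=\gamma\delta/2$. With $R_t=s_{t-1}+\delta_t$, define
\[
s_t=\begin{cases}R/2,&R_t\ge R,\\R_t-\delta/2,&R_t<R,\end{cases}
\qquad r_t=\sqrt{R_t^2-s_t^2}.
\]
By induction, $R/2\le s_t\le R$ and $R_t-s_t\ge\delta/2$. Thus $r_t^2\ge R\delta/2\ge R\delta'$. The choice of $R$ gives $\Lambda(r_t)\ge\mu R/\delta'\ge\mu$, and so $\gamma\ell(r_t)\ge\mu R^2\ge\mu s_t^2$. This is therefore a $\gamma$-schedule. The case $R_t\ge R$ occurs at $t=1$ and then at intervals of at most $2R/\delta$ rounds. Each occurrence contributes at least $\ell(R/2)\ge4^{-p}\ell(R)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:phi}}]
The regret bound follows from Theorem \ref{thm:upper}, part 1 of Lemma \ref{lem:eval}, and the inequality $\phi(a+b)\le\phi(2a)+\phi(2b)$. The bound on $\norm{z_t-x_t^*}$ follows by applying the last claim of that part to the schedule in the proof of Theorem \ref{thm:upper}.

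For the converse, Theorem \ref{thm:lower} and part 2 of Lemma \ref{lem:eval} give
\[
\tilde\phi(\max\{R,\delta\})+T\tilde\phi(\delta)\ge cT\delta\psi(R)
\]
for every $T$ and every $R$ in the set defining $H(c\delta)$. Divide by $T$, let $T\to\infty$, and take the supremum over $R$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:smooth}}]
Let $h=H(\delta)/\delta$. Since $\Lambda\le L_1$, we have $1\le h\le\kappa$ and $\phi(\delta)\le L_1h\delta^2\le\kappa L_1\delta^2$. This bounds the error terms in Theorem \ref{thm:phi} by $C\kappa^2E_T/\mu$. We claim that
\begin{equation}\label{eq:coef}
\phi(\delta)\le\kappa^{p-1}L_p^2\delta^{2p}/\mu .
\end{equation}
For $p=1$, this was just shown. If $h=1$, it follows from $\phi(\delta)=\ell(\delta)$. If $p\ge2$ and $h>1$, then \eqref{eq:phi} and continuity give $\mu h\le L_p\delta^{p-1}h^{(p-1)/2}$. Therefore
\[
\kappa^{p-1}L_p^2\delta^{2p}/\mu\ge\kappa^{p-1}\mu h^{3-p}\delta^2=(\kappa/h)^{p-2}L_1h\delta^2\ge\phi(\delta).
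\]
This proves \eqref{eq:coef}, and with it the first bound.

If $I=\{1,p\}$, choose $\delta$ with $L_p(\sqrt\kappa\,\delta)^{p-1}=L_1$. Then $h=\kappa$, and both sides of \eqref{eq:coef} equal $\kappa L_1\delta^2$. For any $I$, we have $\phi\ge\ell$, and $\ell(\delta)$ is a positive multiple of $\delta^{2p}$ for small $\delta$. The converse in Theorem \ref{thm:phi} now gives both optimality statements.

For the last statement, let $\delta_t$ be the actual moves, let $D=\max_t\delta_t$, and take a $C$-schedule. Put $R_t=s_{t-1}+\delta_t$. If $R_t\le2D$, then for small enough $c$,
\[
s_t\le\sqrt C\,L_pr_t^p/\mu\le R_t/2\le D .
\]
By induction this holds in every round, so $R_{t+1}\le R_t/2+\delta_{t+1}$. Minkowski's inequality gives $\sum_tR_t^{2p}\le4^p\sum_t\delta_t^{2p}$. Since $\ell(r_t)\le L_p^2R_t^{2p}/\mu$, Theorem \ref{thm:upper} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:newton}}]
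Here $\Lambda(r)=\min\{L_1,L_2r\}$, and the condition in \eqref{eq:phi} reads $R/\delta\le\min\{\kappa,v^2\}$. If $v\le1$, then $H(\delta)=\delta$ and $\phi(\delta)=\mu\delta^2v^2$. If $v\ge1$, then $H(\delta)=h\delta$ with $h=\min\{\kappa,v^2\}$, and $\phi(\delta)=\mu\delta^2h\min\{\kappa,vh\}$. Since $\mu\delta^2=\mu^3v^2/L_2^2$, these are the four stated cases. In particular, $\phi(\delta)\le(\mu^3/L_2^2)\max\{v^4,v^7\}$, with equality when $L_1=\infty$. Now apply Theorem \ref{thm:phi}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:speed}}]
In the first case, the upper bound is in Corollary \ref{cor:smooth}. The lower bound follows from Theorem \ref{thm:lower} with the schedule $(r_t,s_t)=(\delta,0)$.

In the second case, Lemma \ref{lem:eval} gives $W_C(\db)\le C\ell(T\delta)\le CL_p(T\delta)^{p+1}$. For the lower bound, take $s_t=t\delta/2$ for $t<T$ and $s_T=0$. Choose $r_t$ so that the first constraint of \eqref{eq:sched} is an equality. Then $r_t^2\ge t\delta^2/2$, and $\Lambda(r_t)\ge\mu$ when $L_p\delta^{p-1}/\mu$ is large enough. Since $(p+1)/2\ge2$,
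\[
\ell(r_t)=L_pr_t^{p+1}\ge cL_p\delta^{p-1}(t\delta)^2 .
\]
So for $L_p\delta^{p-1}\ge C\mu$, the second constraint holds with the constant of Theorem \ref{thm:lower}. The last round alone contributes at least $L_p(T\delta/2)^{p+1}$.
\end{proof}

For Theorem \ref{thm:multi} we use the following published result, due to Nesterov \cite{Nes83} for $k=1$ and to Kovalev and Gasnikov \cite{KG} and Carmon et al.\ \cite{Carmon} for $k\ge2$.

\begin{lemma}\label{lem:offline}
Let $k\le p$, and let $F$ be convex with an $L$-Lipschitz $k$-th derivative. Given $L$, $D$, $\epsilon>0$ and a point within distance $D$ of a minimizer, a deterministic method finds $x$ with $F(x)-\min F\le\epsilon$ using at most $C\big(1+(LD^{k+1}/\epsilon)^{2/(3k+1)}\big)$ queries to the derivatives of $F$ of orders $0,\dots,k$.
\end{lemma}

\begin{lemma}\label{lem:boost}
Let $f\in\Fc$, $k\in I$, $z\in\R^n$ and $J\ge1$. With at most $J$ exact queries, one can find $x$ and $\lambda\ge0$ such that, with $d\triangleq\norm{x-z}$,
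\begin{equation}\label{eq:acc}
\norm{\nabla f(x)+\lambda(x-z)}\le\tfrac12\lambda d
\end{equation}
and $\lambda\le C(\log2J)^CL_kd^{k-1}J^{-(3k+1)/2}$.
\end{lemma}
\begin{proof}
First query $z$. If $\nabla f(z)=0$, return $(z,0)$. Otherwise, steps 4 and 5 of OOT for order $k$ give a pair satisfying \eqref{eq:acc} with $d>0$. Define the \emph{quality} of such a pair as $Q=L_kd^{k-1}/\lambda$. The first pair has quality $1/2$.

We show how to halve $\lambda$ while preserving \eqref{eq:acc}. By \eqref{eq:prox} and \eqref{eq:acc}, $\rho(\lambda)\in[d/2,3d/2]$, and hence $\rho(\lambda/2)\in[d/2,3d]$. The function $F=f+\frac\lambda4\norm{\cdot-z}^2$ is $\frac\lambda2$-strongly convex with minimizer $\pi(\lambda/2)$. Its $k$-th derivative is $2L_k$-Lipschitz; for $k=1$ this uses $\lambda\le2L_1$.

Start from $z$ with the distance bound $D=3d$. Lemma \ref{lem:offline} with $\epsilon=\lambda D^2/16$ halves $D$ at a cost of at most $C(1+Q)^{2/(3k+1)}$ queries. After $C\log(2+Q)$ halvings, we have $D\le cd/(1+Q)$. From the resulting point, take one regularized Taylor step for $F$, as in step 4 of OOT with $2L_k$ in place of $L_k$. This step satisfies the analogue of \eqref{eq:acc} for $F$, so by \eqref{eq:prox} its length is at most $2D$. Its endpoint $x'$ therefore satisfies
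\[
\norm{\nabla F(x')}\le6L_k(2D)^k\le CQ\lambda D\le\lambda d/16 .
\]
It follows that $\norm{x'-\pi(\lambda/2)}\le d/8$, and so $\norm{x'-z}\ge3d/8$. Thus $(x',\lambda/2)$ satisfies \eqref{eq:acc}.

Let $(d_j,\lambda_j)$ be the values after $j$ such stages. Then $d_j\ge\frac23\rho(\lambda_j)\ge\frac23\rho(\lambda_0)\ge d_0/3$, so the quality is at least $2^{j-1}3^{1-k}$. Stop as soon as the quality reaches $Q^*=J^{(3k+1)/2}/\alpha$. If $Q^*\le1/2$, only the first query is used. Otherwise there are at most $C\log(2+Q^*)$ stages, and the total number of queries is at most $C(Q^*)^{2/(3k+1)}\log^2(2+Q^*)$. This is at most $J$ for a suitable $\alpha=C(\log2J)^C$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:multi}}]
\emph{Part 1.} If $K<p$, the pairs computed by OOT satisfy \eqref{eq:cand} with $e=0$ and $\alpha=C$. If $K\ge p$, apply Lemma \ref{lem:boost} with $J=\lfloor K/p\rfloor$ for each $k\in I$. This gives \eqref{eq:cand} with $e=0$ and $\alpha=C(\log2K)^C$. Play the pair with the smallest $\lambda_k$ and update $z_t$ as in OOT. The proof of Theorem \ref{thm:upper} then applies with $C\alpha^2$ in place of $C$.

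\emph{Part 2.} We may assume $\gamma_K\ge1/\varepsilon$. Then $(r_t,s_t)=(\delta_t,0)$ is a strong schedule, so
\[
\sum_t\bar\ell(\delta_t)\le\mu\sum_t\delta_t^2\le\varepsilon\Gamma(\db).
\]
Lemmas \ref{lem:split} and \ref{lem:fast} give $W_{c\varepsilon}(\db)\le C\Gamma(\db)\le C\Rc_K(\db)/\varepsilon$. Since $1/\varepsilon\le C(\log2K)^p$, the claim follows.

\emph{Part 3.} In Lemma \ref{lem:slow} we now have $a_{t,i+1}=(c_0L_p/\mu)a_{t,i}^p$. Hence
\[
a_{t,K+1}^2=(c_0L_p/\mu)^\nu(\delta_t/2)^{2p^K}.
\]
Since $2p^K=2+(p-1)\nu$ and $\nu\ge K$, all powers of two can be absorbed into the constants. This proves the lower bound.

For the upper bound, consider one regularized Taylor step of order $p$ from a point at distance at most $R$ from $x_t^*$. Lemma \ref{lem:step}, with $K=1$ and $e=0$, shows that its endpoint $x$ satisfies
\[
\tfrac\mu2\norm{x-x_t^*}^2\le f_t(x)-f_t(x_t^*)\le\tfrac\mu2(AR^p)^2,\qquad A\triangleq CL_p/\mu .
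\]
In round $t$, take $K$ successive steps from $x_{t-1}$, with $x_0=0$, and play the last endpoint. With $R_t=\norm{x_{t-1}-x_t^*}$, the regret of the round is at most $\frac\mu2A^\nu R_t^{2p^K}$. For small enough $c$, induction gives $R_t\le2\max_\tau\delta_\tau$ and $\norm{x_t-x_t^*}\le R_t/2$. Hence $R_{t+1}\le R_t/2+\delta_{t+1}$, and Minkowski's inequality yields $\sum_tR_t^{2p^K}\le2^{2p^K}\sum_t\delta_t^{2p^K}$. Absorbing the power of two as before completes the proof.
\end{proof}

\end{document}
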